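# Intermediate Existence in the Calculus of Variations without Lipschitz Continuity or Strict Convexity at Infinity

Claude

*Autonomous unpublished manuscript*

## 1. - Introduction

We study the existence of Lipschitz solutions to the problem

$$(P)\qquad \text{minimize}\Big\{\Lambda(x):=\int_a^b L(t,x(t),\dot x(t))\,dt:\ x(a)=x_a,\ x(b)=x_b,\ x(t)\in X\Big\}.$$

The competing functions are absolutely continuous, $X\subseteq\mathbb R^n$ is closed and convex, and $L$ is convex in the velocity. Superlinear growth is not assumed, so Tonelli's direct method need not apply.

Clarke and Loewen [6] showed that compactness of level sets can be replaced by an a priori estimate for Lipschitz minimizers on subintervals. Here is an informal version of their main theorem, in which $X$ is a ball; the details are recalled in §3.2.

**THEOREM [6].** *Let $L$ be locally Lipschitz in $(t,x,v)$, convex in $v$, and strictly convex at infinity (the graph of $L(t,x,\cdot)$ contains no ray). Suppose that a bound $L\ge\alpha|v|$ keeps arcs of low cost inside the ball, and that Lipschitz minimizers need time at least $b-a$ to pass from a certain low speed to a certain high one. Then $(P)$ has a solution, and all its solutions are interior and Lipschitz.*

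The proof uses the Euler inclusion, which accounts for the Lipschitz hypothesis. Strict convexity at infinity serves to control the jumps of the velocity.

The a priori estimate was related to the classical regularity conditions in [7]. A result of the same kind for scalar $C^3$ Lagrangians with $L_{vv}>0$ is due to Gratwick, Sedipkov, Sychev and Tersenov [12]. Clarke [5] obtained Lipschitz solutions for noncoercive Lagrangians that are only lower semicontinuous in $x$, and related results were proved by Cellina and Ferriero [2] and Mariconda [14]. In these three papers $L$ is autonomous or obeys a Lipschitz-type condition in $t$, and a specific growth condition replaces the a priori estimate. For superlinear, locally elliptic, Hölder continuous Lagrangians, Sychev and Mizel [16] characterized full regularity through the value function. When $L$ is merely continuous, even Tonelli's partial regularity theorem fails, as Gratwick and Preiss [11] showed.

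We prove that an a priori estimate implies existence for continuous Lagrangians nonetheless, and for many discontinuous ones. The following is a special case of Theorem 3.1.

**THEOREM.** *Let $L$ be measurable in $t$, continuous in $(x,v)$, convex in $v$, and bounded on bounded sets. Let $c>\inf(P)/(b-a)$ and $S>0$ be such that $L\ge c$ for $|v|\ge S$. Consider the arcs which, on some subinterval $I$, cost less than $c|I|$ and are optimal for their end values under the constraint $|\dot x|\le S$. If each of them satisfies $\|\dot x\|_\infty<S$, then $(P)$ has a solution with $\|\dot x\|_\infty\le S$.*

Thus neither Lipschitz continuity nor any strict convexity is needed for existence, and the estimate is required at a single speed limit. The full theorem asks for less still. The estimate need hold only at the two ends of one minimizer of each subproblem. The Lagrangian may be infinite for $|v|>S$, and under either of two supplementary conditions it may be just lower semicontinuous in $x$.

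The result contains the theorem of [6], and shows that the hypothesis of strict convexity at infinity can be deleted from it with no loss in the conclusion (Corollary 3.3). For the Lagrangians of the theorem above, our estimate is also necessary: it holds for some such $S$ exactly when the subproblems have solutions with a common Lipschitz rank (Corollary 3.2).

As in [6], the estimate must be verified in each application. We do so for certain Lagrangians that are of bounded variation, or only measurable, in $t$. We do not recover [5] and [14] in full, since those papers allow other constraints and, for discontinuous $L$, weaker growth.

The theorem resembles the lemma of Hilbert–Haar theory by which a minimizer under an inactive gradient constraint is a free minimizer (see [10, Ch. 1]). That lemma rests on convexity of $\Lambda$, which is absent here. Instead we fix an arbitrary competitor, match its cost with arcs of bounded speed on short intervals, and show that these intervals can be enlarged until they fill $[a,b]$. Section 2 collects the tools and §3 states the results. The local part of the proof is in §4 and the global part in §5. Section 6 gives the applications.

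## 2. - Technical background

### 2.1 *Arcs of bounded speed*

We write $B$ for the open unit ball of $\mathbb R^n$ and $|A|$ for the Lebesgue measure of $A$. Unless otherwise indicated, an *interval* is a nondegenerate compact subinterval of $[a,b]$. An *arc* on $I$ is an absolutely continuous map $x:I\to X$, and its cost is $\Lambda_I(x)=\int_I L(t,x,\dot x)\,dt$. It is *admissible* if $I=[a,b]$, $x(a)=x_a$ and $x(b)=x_b$, where $x_a,x_b\in X$ are given.

Fix $S>0$. An *$S$-arc* is an arc with $|\dot x|\le S$ a.e. It is *$S$-minimal* if it minimizes $\Lambda_I$ among the $S$-arcs with the same end values. Our basic hypothesis on $L:[a,b]\times X\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is the following.

**(A1)** $L$ is Lebesgue $\times$ Borel measurable in $(t,(x,v))$ and convex in $v$. Its restriction to $[a,b]\times X\times S\overline B$ is lower semicontinuous in $(x,v)$ and bounded on bounded sets.

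Let $K\subseteq X$ be bounded, with $|L|\le M_0$ on $[a,b]\times K\times S\overline B$. Convexity along the ray through $v$ gives $L\ge-2M_0|v|/S$ for $|v|\ge S$. Hence, for some $C$,

$$L(t,x,v)\ge -C(1+|v|)\qquad (x\in K).\tag{2.1}$$

In particular every arc has a well-defined cost in $(-\infty,+\infty]$.

**PROPOSITION 2.1.** *Assume (A1). Let $x_j$ be uniformly bounded $S$-arcs on intervals $I_j$ whose endpoints converge to those of an interval $I$, and suppose that their end values converge. Then some $S$-arc $x$ on $I$ has the limiting end values and satisfies $\Lambda_I(x)\le\liminf\Lambda_{I_j}(x_j)$. In particular, end values joined by an $S$-arc are joined by an $S$-minimal arc.*

PROOF. Extend each $x_j$ to $[a,b]$ by constants. Since $L$ is bounded along these arcs, $\Lambda_I(x_j)-\Lambda_{I_j}(x_j)\to0$. Along a subsequence realizing the lower limit, $x_j$ converges uniformly to an $S$-arc $x$, and $\dot x_j\to\dot x$ weakly in $L^1$. An integral functional is lower semicontinuous under this convergence if its integrand is measurable, bounded below, lower semicontinuous in $(x,v)$ and convex in $v$ [13]. Apply this to the integrand equal to $L$ on $K\times S\overline B$ and to $+\infty$ elsewhere, where $K\subseteq X$ is a compact set containing the arcs. ∎

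The next result is not used in the proof of the main theorem, only in verifying its hypotheses. The symbol $\partial_x$ denotes Clarke's generalized gradient.

**PROPOSITION 2.2.** *Assume (A1), and let $L$ be continuous in $v$ and uniformly Lipschitz in $x$ on bounded subsets of $[a,b]\times X\times S\overline B$. Let $x$ be $S$-minimal on $I$, with values in $\operatorname{int}X$ and with $|\dot x|<S$ on a set of positive measure. Then there is an absolutely continuous $p$ such that, for almost every $t$, $\dot p(t)\in\partial_xL(t,x(t),\dot x(t))$ and $\dot x(t)$ maximizes $\langle p(t),\cdot\rangle-L(t,x(t),\cdot)$ over $S\overline B$.*

PROOF. This is the normal case of the maximum principle [4, Thm. 5.2.1]. In the abnormal case $p$ is a nonzero constant and $\dot x(t)$ maximizes $\langle p,\cdot\rangle$ over $S\overline B$. That would give $|\dot x|=S$ a.e. ∎

### 2.2 *Changes of time*

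If $|v|<S$, then $\partial_vL(t,x,v)\neq\emptyset$. We call the numbers $\langle p,v\rangle-L(t,x,v)$, for $p\in\partial_vL(t,x,v)$, the *energies* at $(t,x,v)$. For $D\subseteq[0,S)$, let $E(D)$ be the set of all energies at points with $|v|\in D$.

If $\lambda>0$, $|w|/\lambda<S$, and $e$ is an energy at $(t,x,w/\lambda)$, the subgradient inequality reads

$$\lambda L(t,x,w/\lambda)\le L(t,x,w)-(\lambda-1)e.\tag{2.2}$$

Now let $z$ be an arc on $I=[t_0,t_1]$. Let $\lambda(\cdot)$ be integrable and bounded below by a positive constant, with $\int_I\lambda=|I|$ and $|\dot z|\le S\lambda$ a.e. Put $\varphi(\tau)=t_0+\int_{t_0}^\tau\lambda$. Then $z\circ\varphi^{-1}$ is an $S$-arc on $I$ with the end values of $z$, and

$$\Lambda_I(z\circ\varphi^{-1})=\int_I L\big(\varphi(\tau),z(\tau),\dot z(\tau)/\lambda(\tau)\big)\,\lambda(\tau)\,d\tau.\tag{2.3}$$

Such changes of time are a standard tool; compare [1], [2], [5], [14].

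### 2.3 *Families of intervals*

**PROPOSITION 2.3.** *Let $J$ be an interval and let $f\in L^1(J)$ satisfy $\int_Jf<0$. Let $\mathcal C$ be a family of subintervals of $J$ such that:*

(C1) *the union of two members with exactly one common point is a member;*

(C2) *an interval whose endpoints are the limits of those of a sequence of members is a member;*

(C3) *almost every $t$ with $f(t)<0$ lies in arbitrarily short members $I$ with $\int_If<0$;*

(C4) *each member $I\ne J$ with $\int_If<0$ is properly contained in members of length arbitrarily close to $|I|$.*

*Then $J\in\mathcal C$.*

PROOF. Write $f^-=\max(-f,0)$. By (C3) and Vitali's covering theorem, there are disjoint members $I_1,\dots,I_m$ with $\int_{I_i}f<0$ whose union $F_0$ satisfies $\int_{J\setminus F_0}f^-<-\int_Jf$. It follows that

$$\int_Ff\le\int_Jf+\int_{J\setminus F_0}f^-<0\quad\text{for all measurable }F\text{ with }F_0\subseteq F\subseteq J.\tag{2.4}$$

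Consider the systems of nonoverlapping members $I$ of $\mathcal C$ whose union contains $F_0$, and in which each $I$ contains some $I_i$ and satisfies $\int_If\le0$. One such system is $\{I_1,\dots,I_m\}$. Every system has at most $m$ members, each of length at least $\min_i|I_i|$. By compactness of the endpoints and (C2), there is a system of greatest total length. By (C1) we may merge its touching members, and so assume that its members are disjoint.

By (2.4), one of these members $I$ has $\int_If<0$. If $I\ne J$, then (C4) allows us to lengthen $I$ while keeping its integral negative and keeping it disjoint from the others. This contradicts maximality, so $I=J$. ∎

## 3. - The main result

Fix numbers $0<\sigma\le S$ and $c\in\mathbb R$. A *piece* is the restriction of an admissible arc $y$ to an interval $I$ such that

$$\Lambda(y)<c(b-a)\qquad\text{and}\qquad\Lambda_I(y)<c|I|.$$

The associated *subproblem* is to minimize $\Lambda_I$ over all arcs on $I$ with the end values of the piece. Any such arc that costs no more than the piece is again a piece, since it can be spliced into $y$.

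The *initial* and *terminal speeds* of an arc $x$ on $[t_0,t_1]$ are

$$\liminf_{\delta\downarrow0}\frac1\delta\int_{t_0}^{t_0+\delta}|\dot x|\qquad\text{and}\qquad\liminf_{\delta\downarrow0}\frac1\delta\int_{t_1-\delta}^{t_1}|\dot x|.$$

The remaining hypotheses are as follows.

**(A2)** At least one of these three conditions holds.

(a) For each $t$, $L(t,\cdot,\cdot)$ is continuous on $X\times S\overline B$.

(b) For almost every $t$, $L(\tau,\cdot,\cdot)\to L(t,\cdot,\cdot)$ as $\tau\to t$, uniformly on bounded subsets of $X\times S\overline B$. Moreover $\sup E([0,\sigma))<\inf E(\{s\})$ for some $s\in[\sigma,S)$.

(c) $S\ge2\sigma$, and for some $M\ge0$ one has $L\ge-M$ everywhere, $L\le M$ for $|v|\le2\sigma$, and $L>M(1+2/\sigma)(1+|v|)$ for $|v|\ge S$.

**(A3)** $\inf(P)<c(b-a)$, and $L(t,x,v)\ge c$ whenever $|v|\ge S$.

**(A4)** For every $S$-minimal piece on an interval $I\ne[a,b]$, some $S$-minimal arc on $I$ with the same end values has initial and terminal speeds less than $\sigma$.

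In case (a) one takes $\sigma=S$, which makes (A4) weakest. Cases (b) and (c) require no continuity in $x$. When $\inf(P)<\infty$, a bound $L\ge\alpha|v|-\beta$ with $\alpha>0$ yields (A3) for any $c>\inf(P)/(b-a)$ and all large $S$. Under (A3), $(P)$ is itself a subproblem.

### 3.1 *Statement*

**THEOREM 3.1.** *Assume (A1)–(A4).*

(i) *Problem $(P)$, and every subproblem, has a solution with $|\dot x|\le S$ a.e. In particular there is no Lavrentiev gap.*

(ii) *Let $y$ be any solution of $(P)$. In cases (b) and (c), $|\dot y|<S$ a.e. In case (a), for almost every $t$ with $|\dot y(t)|\ge S$, the function $L(t,y(t),\cdot)$ is affine on a segment joining $\dot y(t)$ to a point of $\sigma B$.*

The proof is given in §§4 and 5. By (ii), all solutions are $S$-arcs in case (a) as well if $L$ is strictly convex in $v$.

The first corollary shows that (A4) is the exact condition for uniform Lipschitz solvability of the subproblems.

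**COROLLARY 3.2.** *Let $L$ be measurable in $t$, continuous in $(x,v)$, convex in $v$, and bounded on bounded sets. Let $c>\inf(P)/(b-a)$, and suppose that $L\ge c$ for $|v|\ge S_0>0$. With $\sigma=S$, the following are equivalent:*

1. *(A4) holds for some $S\ge S_0$;*
2. *(A4) holds for all large $S$;*
3. *the subproblems have solutions with a common Lipschitz rank.*

PROOF. Theorem 3.1 shows that 1 implies 3. A solution of rank less than $S$ is $S$-minimal and has both end speeds less than $S$, so 3 implies 2. Clearly 2 implies 1. ∎

### 3.2 *The Lipschitz case*

Let $X=R\overline B$ and $x_a,x_b\in RB$, and let $L$ be finite, continuous and convex in $v$. Problem $(P_R)$ is $(P)$ with the strict constraint $|x(t)|<R$. We recall three definitions from [6].

Put $W(t,x,p)=\{v:p\in\partial_vL(t,x,v)\}$. Let $\rho_0(s)$ be the infimum of $|v|$ over the points $v$ of those sets $W(t,x,p)$ that are not contained in $sB$, and let $\rho(s)=\min\{s,\rho_0(s)\}$. Thus

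$$W(t,x,p)\cap\rho(s)B\ne\emptyset\quad\Longrightarrow\quad W(t,x,p)\subseteq sB.\tag{3.1}$$

For a Lipschitz arc $x$ on $I$, the set $\operatorname{Ess}\dot x(t)$ consists of those $v$ for which $\{\tau\in I:|\tau-t|<\varepsilon,\ |\dot x(\tau)-v|<\varepsilon\}$ has positive measure for all $\varepsilon>0$. This multifunction has nonempty values and compact graph, and it contains $\dot x(t)$ for almost every $t$.

Finally, $\Delta_R(r,s)$ is the infimum of the lengths of the intervals that carry an $s$-arc $x$ with these properties:

- $x$ has values in $RB$, and has least cost among the $s$-arcs in $RB$ with its end values;
- $\operatorname{Ess}\dot x(t)\subseteq sB$ at all interior points;
- $\operatorname{Ess}\dot x$ meets $r\overline B$ at some point, and meets the complement of $\rho(s)B$ at some point.

**COROLLARY 3.3.** *Let $L$ be locally Lipschitz and convex in $v$, with $L\ge\alpha|v|$ for some $\alpha>0$. Suppose that an admissible arc $\bar x$ and positive numbers $r,s$ satisfy*

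$$\Lambda(\bar x)<\alpha\min\{2R-|x_a|-|x_b|,\ r(b-a)\},\qquad\rho(s)>r,\qquad\Delta_R(r,s)\ge b-a.$$

*Then $(P_R)$ has a solution with $|\dot x|\le\rho(s)$ a.e., and every solution satisfies $|\dot x|<s$ a.e.*

This contains [6, Thm. 3.2]: take for $\alpha$ and $r$ the numbers called $\bar\alpha$ and $\bar r$ there. It also contains [6, Thm. 3.1]. Indeed, adding to $L$ the constant that bounds the Hamiltonian in that theorem gives $L\ge\bar\alpha|v|$ and $\Lambda(\bar x)=(R-m)\bar\alpha$. In both cases strict convexity at infinity has been dropped. There is no conflict with Example 2 of [6], where $\rho\equiv0$ and the condition $\rho(s)>r$ therefore fails.

PROOF. Put $\sigma=S=\rho(s)$, and choose $c$ with

$$\Lambda(\bar x)<c(b-a)<\alpha\min\{2R-|x_a|-|x_b|,\ r(b-a)\}.$$

Then (A1), (A2)(a) and (A3) hold. An admissible arc that touches the sphere $|x|=R$ costs at least $\alpha(2R-|x_a|-|x_b|)$. So all pieces lie in $RB$, and $(P)$ and $(P_R)$ have the same solutions.

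We verify (A4) by an argument adapted from [6, §4]. Given an $S$-minimal piece on $I\neq[a,b]$, let $x$ be an $s$-minimal arc with the same end values. Since $s\ge S$, this is a piece, so $\int_I|\dot x|<r|I|$. Hence $\operatorname{Ess}\dot x(\tau)$ meets $r\overline B$ at some interior point $\tau$.

Apply Proposition 2.2 with $s$ in place of $S$. By continuity, for every $t\in I$ each point of $\operatorname{Ess}\dot x(t)$ maximizes the concave function $\langle p(t),\cdot\rangle-L(t,x(t),\cdot)$ over $s\overline B$. If one of these points lies in $SB$, the maximum is global, and all of them lie in $W(t,x(t),p(t))$. By (3.1), the relatively open set

$$O=\{t\in I:\operatorname{Ess}\dot x(t)\subseteq sB\}$$

therefore contains every $t$ at which $\operatorname{Ess}\dot x(t)$ meets $SB$. In particular $\tau\in O$.

Let $I'$ be the closure of the component of $O$ containing $\tau$. Since $|I'|<b-a\le\Delta_R(r,s)$, all essential values of the derivative of $x|_{I'}$ lie in $SB$. The endpoints of $I'$ then belong to $O$, which forces $I'=I$. By compactness of the graph, $\|\dot x\|_\infty<S$. Thus $x$ is $S$-minimal, and (A4) holds.

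Theorem 3.1(i) now gives existence. If $L(t,x,\cdot)$ is affine on a segment, a subgradient at the midpoint is a subgradient at both ends. The bound on all solutions therefore follows from Theorem 3.1(ii) and (3.1). ∎

### 3.3 *Examples*

In these examples $X=\mathbb R$, $[a,b]=[0,1]$ and $x_a=0$.

EXAMPLE 1. *An estimate for $(P)$ alone cannot replace (A4).* Let $x_b=0$, $S=1$, $c=1/2$ and $0<\varepsilon<1/36$. Put

$$L=v^2+\varepsilon^{-1}\mathbf 1_{[\varepsilon,2\varepsilon]}(t)\chi(x),$$

where $\chi\ge0$ is continuous, equal to $1$ for $|x|\le2\varepsilon$, and equal to $0$ for $|x|\ge3\varepsilon$. Along every admissible $S$-arc the second term has integral $1$. So the only $S$-minimal admissible arc is $x\equiv0$, which has speed $0$ and cost $1$. But consider the arc that rises with slope $3$ on $[0,\varepsilon]$, rests until $2\varepsilon$, returns with slope $-3$, and then stays at $0$. It costs $18\varepsilon<1/2$. Thus (A1)–(A3) hold, and no $S$-arc solves $(P)$.

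In the next two examples $x_b=1/6$, $\sigma=S=2$, $c=1$, and

$$\Gamma=\{(t,\sqrt t):0\le t\le1/36\},\qquad y(t)=\min\{\sqrt t,1/6\}.$$

The slope of $\Gamma$ is at least $3$, so an $S$-arc meets $\Gamma$ only for a null set of times. In both examples $L\ge|v|$ and $\Lambda(y)=1/6$. Hence $y$ is a solution, (A3) holds, and the chord of every piece has slope less than $1$ in absolute value.

EXAMPLE 2. *Hypothesis (A2) cannot be omitted.* Let $L=|v|$ on $\Gamma$ and $L=2|v|$ elsewhere. Then (A1) holds. So does (A4), because affine $S$-arcs are $S$-minimal. Any solution $z$ has $\dot z=0$ a.e. off $\Gamma$. To reach $1/6$ it must follow all of $\Gamma$, so no solution is Lipschitz.

EXAMPLE 3. *The segments in Theorem 3.1(ii) do occur.* Let

$$L=|v|+\operatorname{dist}((t,x),\Gamma)\,\big((|v|-1)^+\big)^2.$$

This Lagrangian is locally Lipschitz. Comparison with the chord shows that the second term vanishes a.e. along every $S$-minimal piece, so all such pieces have speed at most $1$. The theorem applies, yet the solution $y$ is not Lipschitz.

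## 4. - Prolonging an arc of bounded speed

In this section we assume (A1) and fix one case of (A2) that holds. We also fix an admissible arc $y$ of finite cost, and put

$$g(t)=L(t,y(t),\dot y(t)),\qquad\mu(A)=\int_A(1+|\dot y|)\,dt.$$

By (2.1), $g$ is integrable. Let $K$ be the set of points of $X$ within distance $1$ of the convex hull of $y([a,b])$, and let $M_0$ bound $|L|$ on $[a,b]\times K\times S\overline B$. Write $L_t=L(t,\cdot,\cdot)$, and let $\|\cdot\|$ be the supremum norm on $K\times S\overline B$.

Choose a null set $N$ containing $a$ and $b$ such that every $t\notin N$ is a Lebesgue point of $\dot y$ and of $g$. In case (b) we also require that $\|L_\tau-L_t\|\to0$ as $\tau\to t$. In case (a) we require instead that

$$\int_{t-\delta}^{t+\delta}\|L_\tau-L_t\|\,d\tau=o(\delta).\tag{4.1}$$

This holds for almost every $t$: apply Lebesgue's differentiation theorem to $\tau\mapsto\|L_\tau-\ell\|$, for $\ell$ in a countable dense subset of $C(K\times S\overline B)$.

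The two results below concern motion to the right. Their counterparts to the left follow by reversing time. The first uses F. Riesz's rising sun construction.

**LEMMA 4.1.** *Let $t\notin N$ and $|\dot y(t)|<S$. For a sequence of values $h\downarrow0$, there is an $S$-arc on $[t,t+h]$ that agrees with $y$ at both ends and costs at most $hg(t)+o(h)$.*

PROOF. For $\tau\ge t$ put

$$q(\tau)=\int_t^\tau(|\dot y|-S),\qquad m(\tau)=\min_{[t,\tau]}q,\qquad Z=\{\tau:q(\tau)=m(\tau)\}.$$

The set $Z$ is closed and contains $t$. Since $q<0$ just to the right of $t$, it contains points $t+h$ with $h>0$ arbitrarily small. Fix one, and let $U=[t,t+h]\setminus Z$.

The function $q$ is nonincreasing on $Z$, so $y$ is Lipschitz of rank $S$ on $Z$. Let $z$ equal $y$ on $Z\cap[t,t+h]$ and interpolate affinely across each component of $U$. Then $z$ is an $S$-arc with values in $K$, and $\dot z=\dot y$ a.e. off $U$.

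The function $m$ is constant on each component of $U$, so $q$ takes equal values at the two ends of the component. Summing over components,

$$S|U|=\int_U|\dot y|\le|\dot y(t)|\,|U|+o(h).$$

Hence $|U|=o(h)$ and $\mu(U)=o(h)$. By (2.1), the cost of $z$ is at most

$$\int_t^{t+h}g+M_0|U|+C\mu(U)=hg(t)+o(h).\qquad∎$$

Now let $a\le t_0<t<b$, and let $x$ be an $S$-arc on $[t_0,t]$ with $x(t)=y(t)$. For small $h>0$ define

$$d(h)=\inf\big\{\Lambda_{[t_0,t+h]}(z):z\text{ is an }S\text{-arc},\ z(t_0)=x(t_0),\ z(t+h)=y(t+h)\big\}-\Lambda_{[t_0,t]}(x).$$

We estimate a lower derivative of this value along $y$, as in the verification method of Hamilton–Jacobi theory (compare [9]). The difficulty is that $y$ need not respect the speed limit.

**PROPOSITION 4.2.** *Suppose that $x$ has terminal speed less than $\sigma$.*

(i) *Whether or not $t\in N$, one has $\liminf_{h\downarrow0}d(h)/\mu([t,t+h])<+\infty$.*

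(ii) *If $t\notin N$, then $\liminf_{h\downarrow0}d(h)/h\le g(t)$.*

(iii) *If $t\notin N$ and $|\dot y(t)|\ge S$, the inequality in (ii) is strict in cases (b) and (c). In case (a) it is strict unless $L(t,y(t),\cdot)$ is affine on a segment joining $\dot y(t)$ to a point of $\sigma B$.*

PROOF.

Step 1. *Cut the corner.* Choose $\sigma'\in(0,\sigma)$ and $\delta_j\downarrow0$ with $\int_{t-\delta_j}^t|\dot x|\le\sigma'\delta_j$. Fix $\beta\in(0,S-\sigma']$, and for large $j$ define $h_j>0$ by

$$\mu([t,t+h_j])=\beta\delta_j.$$

Then $h_j\le\beta\delta_j$ and $|y(t+h_j)-y(t)|\le\beta\delta_j$. Put

$$v_j=\frac{x(t)-x(t-\delta_j)}{\delta_j},\qquad u_j=\frac{y(t+h_j)-x(t-\delta_j)}{\delta_j+h_j}.$$

We have $|v_j|\le\sigma'$ and $|u_j|\le\sigma'+\beta\le S$. Follow $x$ until time $t-\delta_j$, and then move with constant velocity $u_j$ until time $t+h_j$. As $X$ is convex, this arc competes in the definition of $d(h_j)$. For large $j$ the new segment and the discarded part of $x$ both lie in $K$. Therefore

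$$d(h_j)\le M_0(\delta_j+h_j)+M_0\delta_j\le M_0(1+2/\beta)\,\mu([t,t+h_j]).\tag{4.2}$$

This proves (i).

Let $t\notin N$ and $w=\dot y(t)$. If $|w|<S$, we obtain (ii) by appending to $x$ the arcs of Lemma 4.1. Assume from now on that $|w|\ge S$. Since $t$ is a Lebesgue point of $\dot y$,

$$\frac{\mu([t,t+h_j])}{h_j}\to1+|w|,\qquad\frac{h_j}{\delta_j}\to\frac\beta{1+|w|}>0.\tag{4.3}$$

Step 2. *Case (a).* Put $\ell=L(t,y(t),\cdot)$. Along a subsequence, $v_j\to v\in\sigma B$. By (4.3), $h_j/(\delta_j+h_j)$ tends to some $\theta\in(0,1)$, and

$$u_j\to u:=(1-\theta)v+\theta w.$$

Along the new segment and the discarded part of $x$, we may replace $L$ by $\ell$ with a total error $o(\delta_j)$. This follows from (4.1) and the uniform continuity of $L_t$ on $K\times S\overline B$. Jensen's inequality then gives

$$d(h_j)\le(\delta_j+h_j)\ell(u_j)-\int_{t-\delta_j}^t\ell(\dot x)+o(\delta_j)\le(\delta_j+h_j)\ell(u_j)-\delta_j\ell(v_j)+o(\delta_j).$$

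Divide by $h_j$ and use the convexity of $\ell$:

$$\limsup_j\frac{d(h_j)}{h_j}\le\frac{\ell(u)-(1-\theta)\ell(v)}\theta\le\ell(w)=g(t).$$

The second inequality is strict unless $\ell$ is affine on $[v,w]$.

Step 3. *Case (b).* Here we keep the path and change its timing. Put $e_0=\sup E([0,\sigma))$ and $e_1=\inf E(\{s\})$. Fix $\sigma''\in(\sigma',\sigma)$ and $\lambda_0\in(\sigma''/\sigma,1)$, and take $\beta$ so small that

$$\beta\le s(1-\lambda_0)(1-\sigma'/\sigma'').$$

The subset of $[t-\delta_j,t]$ on which $|\dot x|\le\sigma''$ has measure at least $(1-\sigma'/\sigma'')\delta_j$. Also

$$T_j:=\int_t^{t+h_j}(|\dot y|/s-1)^+\le\beta\delta_j/s.$$

So that subset contains a set $A_j$ with $(1-\lambda_0)|A_j|=T_j$.

On $I=[t-\delta_j,t+h_j]$, let $z$ be $x$ followed by $y$. Put $\lambda=\lambda_0$ on $A_j$, $\lambda=\max\{1,|\dot y|/s\}$ on $[t,t+h_j]$, and $\lambda=1$ elsewhere. Then $\int_I\lambda=|I|$ and $|\dot z|\le S\lambda$, so (2.3) applies. Since $t\notin N$, replacing $\varphi(\tau)$ by $\tau$ in (2.3) changes the integral by $o(\delta_j)$.

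The speed $|\dot z|/\lambda$ is less than $\sigma$ on $A_j$, and equals $s$ where $\lambda>1$. Hence (2.2) gives

$$d(h_j)\le\int_t^{t+h_j}g-(e_1-e_0)T_j+o(\delta_j).$$

Since $T_j/h_j\to|w|/s-1>0$ and $e_1>e_0$, we obtain (ii) with strict inequality.

Step 4. *Case (c).* Take $\beta=\sigma$, which is permitted because $S\ge2\sigma$. Then $|u_j|\le2\sigma$, so (4.2) holds with $M$ in place of $M_0$. By (4.3),

$$\limsup_j d(h_j)/h_j\le M(1+2/\sigma)(1+|w|)<g(t).\qquad∎$$

## 5. - Comparison with arbitrary arcs

We now assume (A1)–(A4) and complete the proof of Theorem 3.1.

**PROPOSITION 5.1.** *For every piece there is an $S$-minimal arc on the same interval, with the same end values and no greater cost.*

PROOF. Let the piece be $y|_J$, with $y$ as in the definition, and use the notation of §4. Take any $\varepsilon>0$ so small that

$$\Lambda(y)+\varepsilon<c(b-a),\qquad\Lambda_J(y)+\varepsilon<c|J|.$$

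Step 1. *Introduce a majorant.* We handle the set $N$ by the device of Vitali and Carathéodory. Since $\mu(N)=0$, there are relatively open sets $O_i\supseteq N$ with $\mu(O_i)\le2^{-i-1}\varepsilon$ for $i\ge1$. Put

$$G=g+\frac\varepsilon{2(b-a)}+(1+|\dot y|)\sum_{i\ge1}\mathbf 1_{O_i}.$$

Then $G\ge g$ and $\int_a^b(G-g)\le\varepsilon$. For $t<b$ we have

$$\liminf_{h\downarrow0}\frac1h\int_t^{t+h}G>g(t)\qquad\text{if }t\notin N,\tag{5.1}$$

$$\lim_{h\downarrow0}\frac1{\mu([t,t+h])}\int_t^{t+h}G=+\infty\qquad\text{if }t\in N.\tag{5.2}$$

To see (5.2), note that (2.1) gives $G\ge(m-C)(1+|\dot y|)$ on the neighbourhood $O_1\cap\dots\cap O_m$ of $t$. The same statements hold to the left of any $t>a$.

Step 2. *Define a family of intervals.* Let $\mathcal C$ consist of the intervals $I\subseteq J$ carrying an $S$-arc that agrees with $y$ at both ends and costs at most $\int_IG$. Put $f=G-c$, so that $\int_Jf<0$. We check the hypotheses of Proposition 2.3.

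Concatenation gives (C1), and Proposition 2.1 gives (C2). For (C3), let $t\notin N$ be an interior point of $J$ and a Lebesgue point of $f$, with $f(t)<0$. Then $g(t)<c$, so $|\dot y(t)|<S$ by (A3). Lemma 4.1 and (5.1) provide arbitrarily short members $[t,t+h]$, and the integral of $f$ over them is negative for small $h$.

Step 3. *Apply the a priori estimate.* To prove (C4), let $I=[t_0,t]\ne J$ be a member with $\int_If<0$. Let $x$ be $S$-minimal on $I$ and agree with $y$ at both ends. Then

$$\Lambda_I(x)\le\int_IG<c|I|.$$

Splicing $x$ into $y$ produces an admissible arc of cost at most $\Lambda(y)+\varepsilon<c(b-a)$. Thus $x$ is a piece, and by (A4) we may choose it with both end speeds less than $\sigma$.

Suppose that $t$ is not the right endpoint of $J$; otherwise we argue to the left of $t_0$. If $t\in N$, combine Proposition 4.2(i) with (5.2). If $t\notin N$, combine Proposition 4.2(ii) with (5.1). In either case there are arbitrarily small $h>0$ with $d(h)<\int_t^{t+h}G$. For these $h$ the interval $[t_0,t+h]$ belongs to $\mathcal C$, which proves (C4).

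Step 4. *Conclude.* By Proposition 2.3, $J\in\mathcal C$. Hence there is an $S$-minimal arc on $J$ that agrees with $y$ at both ends, and it costs at most $\Lambda_J(y)+\varepsilon$. Its cost does not depend on $\varepsilon$, so we may let $\varepsilon\downarrow0$. ∎

PROOF OF THEOREM 3.1. (i) Consider the subproblem defined by a piece, and let $x$ be the $S$-minimal arc supplied by Proposition 5.1. A competitor cheaper than $x$ would be a piece. Proposition 5.1 would then produce an $S$-arc cheaper than $x$, which is impossible. So $x$ solves the subproblem.

(ii) Let $y$ solve $(P)$, define $N$ as in §4, and let $t\notin N$. Since $\Lambda(y)<c(b-a)$, at least one of $y|_{[a,t]}$ and $y|_{[t,b]}$ is a piece. By symmetry we may assume it is the first. Proposition 5.1 and (A4) give an $S$-arc $x$ on $[a,t]$ with the same end values, no greater cost, and terminal speed less than $\sigma$. As $y$ is optimal on $[a,t+h]$,

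$$d(h)\ge\Lambda_{[a,t+h]}(y)-\Lambda_{[a,t]}(x)\ge\int_t^{t+h}g.$$

So equality holds in Proposition 4.2(ii), and Proposition 4.2(iii) gives the assertion. ∎

## 6. - Existence under irregular dependence on time

We give two criteria for (A4). Neither restricts the way $L$ depends on $(t,x)$ at speeds above $S$.

### 6.1 *Bounded variation in time*

Suppose that $L\ge0$ and that, for a nondecreasing function $\kappa:[a,b]\to\mathbb R$ and a constant $k\ge0$,

$$|L(t',x,v)-L(t,x,v)|\le|\kappa(t')-\kappa(t)|+kL(t,x,v)|t'-t|\qquad(|v|\le S).\tag{6.1}$$

Jumps in $t$ are permitted. The energy condition below is modelled on Clarke's [5]. Bounded variation in time was used by Palladino and Vinter [15] to prove regularity under Tonelli-type hypotheses.

**PROPOSITION 6.1.** *Assume (A1), $L\ge0$, (6.1) and $\inf(P)<c(b-a)$. Let $0<r\le s<S$ be such that $L\ge c$ for $|v|\ge r$, and*

$$\eta:=\inf E((s,S))-\sup E([0,r))>\kappa(b)-\kappa(a)+kc(b-a).$$

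*Then every $S$-minimal piece satisfies $|\dot x|\le s$ a.e. If also (A2) holds for some $\sigma\in(s,S]$, then $(P)$ has a solution with $|\dot x|\le s$ a.e.*

PROOF. Let $x$ be an $S$-minimal piece on $I$. Since $L<c$ along $x$ on a set of positive measure, the set $A=\{|\dot x|\le r'\}$ has positive measure for some $r'<r$. Suppose that $D=\{|\dot x|\ge s'\}$ has positive measure for some $s'>s$. For small $\varepsilon>0$, change time using

$$\lambda=1+\varepsilon\big(\mathbf 1_D/|D|-\mathbf 1_A/|A|\big).$$

Then $|\varphi(t)-t|\le\varepsilon$. The new speed $|\dot x|/\lambda$ lies in $(s,S)$ on $D$ and in $[0,r)$ on $A$. By (2.2),

$$\int_IL(t,x,\dot x/\lambda)\lambda\,dt\le\Lambda_I(x)-\varepsilon\eta.$$

A given $\tau\in I$ lies between $t$ and $\varphi(t)$ only when $t$ lies between $\tau$ and $\varphi^{-1}(\tau)$. Fubini's theorem for the measure $d\kappa$ therefore gives

$$\int_I|\kappa(\varphi(t))-\kappa(t)|\,dt\le\varepsilon(\kappa(b)-\kappa(a)).$$

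From (2.3) and (6.1) we obtain

$$\Lambda_I(x\circ\varphi^{-1})\le(1+k\varepsilon)(\Lambda_I(x)-\varepsilon\eta)+\varepsilon(\kappa(b)-\kappa(a))+O(\varepsilon^2).$$

Since $\Lambda_I(x)<c(b-a)$, the right side is less than $\Lambda_I(x)$ for small $\varepsilon$. This contradiction proves the first assertion. Thus (A3) holds, and (A4) holds for every $\sigma\in(s,S]$. The solution given by Theorem 3.1 is an $S$-minimal piece, so it obeys the same bound. ∎

The next result uses a growth condition of the type in [2]. It requires no continuity in $x$ and allows jumps in $t$.

**COROLLARY 6.2.** *Let $L\ge\alpha|v|$ with $\alpha>0$. Suppose that, for every $S$, $L$ is bounded on $[a,b]\times X\times S\overline B$ and satisfies (A1) and (6.1), with $\kappa$ and $k$ independent of $S$. If $\inf E((s,\infty))\to+\infty$ as $s\to\infty$, then $(P)$ has a solution, and all its solutions are Lipschitz.*

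PROOF. The affine admissible arc has finite cost. Take $c>\inf(P)/(b-a)$ and $r=c/\alpha$. By (2.2) with $\lambda=2$, every energy at $(t,x,v)$ is at most $L(t,x,2v)$. So energies are bounded above when speeds are bounded. We may thus choose $s\geq r$ such that the inequality of Proposition 6.1 holds for all $S>s$. Put $\sigma=s+1$, choose $s_1>\sigma$ with $\inf E(\{s_1\})>\sup E([0,\sigma))$, and put $S=s_1+1$. Since $\kappa$ is continuous off a countable set, (A2)(b) holds. Apply Proposition 6.1 and Theorem 3.1. ∎

### 6.2 *Measurable dependence on time*

The following is a condition of Tonelli–Morrey type (compare [7], [8]). Unlike [6, Prop. 7.7], it requires neither coercivity nor continuity in $t$.

**PROPOSITION 6.3.** *Let $X=\mathbb R^n$ and $L\ge0$, and assume (A1), (A2)(a) and (A3). Let $L$ be uniformly Lipschitz in $x$ on bounded subsets of $[a,b]\times\mathbb R^n\times S\overline B$, with*

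$$|\zeta|\le(\gamma(t)+kL(t,x,v))\,\psi(|p|)\qquad\text{for }|v|<S,\ \zeta\in\partial_xL(t,x,v),\ p\in\partial_vL(t,x,v).$$

*Here $\gamma\ge0$ is integrable, $k\ge0$, and $\psi$ is positive and continuous. Let $0<s<S$ and $0\le p_0<p_1$. Suppose that each $p\in\partial_vL(t,x,v)$ satisfies $|p|\le p_0$ when $L(t,x,v)<c$, and $\langle p,v\rangle\ge p_1s$ when $|v|=s$. If*

$$\int_{p_0}^{p_1}\frac{dq}{\psi(q)}>\|\gamma\|_1+kc(b-a),$$

*then $(P)$ has a solution with $|\dot x|\le s$ a.e.*

PROOF. Let $x$ be an $S$-minimal piece on $I$. On a set of positive measure we have $L<c$ along $x$, and there $|\dot x|<S$. So Proposition 2.2 supplies an adjoint function $p$. By concavity, $p(t)\in\partial_vL(t,x(t),\dot x(t))$ at almost every $t$ with $|\dot x(t)|<S$. In particular $|p|\le p_0$ at some point.

Next suppose that the maximum condition holds at $t$ and that $|\dot x(t)|>s$. Put $\xi=\dot x(t)/|\dot x(t)|$, and take $p'\in\partial_vL(t,x(t),s\xi)$. Then

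$$(|\dot x(t)|-s)\langle p(t),\xi\rangle\ge L(t,x(t),\dot x(t))-L(t,x(t),s\xi)\ge(|\dot x(t)|-s)\langle p',\xi\rangle,$$

so $|p(t)|\ge p_1$. Consequently, almost everywhere on $\{|p|<p_1\}$, we have $|\dot x|\le s$ and $|\dot p|\le(\gamma+kL)\psi(|p|)$.

If $|p|$ reached $p_1$, we could integrate over an interval on which it passes between $p_0$ and $p_1$ and obtain

$$\int_{p_0}^{p_1}\frac{dq}{\psi(q)}\le\|\gamma\|_1+k\Lambda_I(x),$$

contrary to hypothesis. So $|\dot x|\le s$ a.e. Thus (A4) holds with $\sigma=S$, and Theorem 3.1 gives a solution that is an $S$-minimal piece. ∎

EXAMPLE 4. Let $X=\mathbb R^n$ and $L=\omega(t,x)\sqrt{1+|v|^2}$. Assume that $\omega\ge1$ is measurable in $t$ and bounded on bounded sets, and that $\log\omega$ is Lipschitz of rank $k$ in $x$. Then $(P)$ has a Lipschitz solution whenever

$$\Big(\frac1{2(b-a)}+k\Big)\inf(P)<1.\tag{6.2}$$

Indeed, $|L_v|^2=\omega^2(1-\omega^2/L^2)\le L^2/4$. So Proposition 6.3 applies with $\gamma=0$, $\psi=1$, $p_0=c/2$ and $p_1=s/\sqrt{1+s^2}$, provided that $c$ is close to $\inf(P)/(b-a)$ and $s$ is large.

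The number $1$ on the right of (6.2) cannot be increased. Take $n=1$, $[a,b]=[0,1]$, $k=0$, $x_b-x_a=1+2\varepsilon$ and $\omega(t)^2=1+\min\{1,t/\varepsilon\}$, with $0<\varepsilon<1$. For a continuous weight $\omega(t)$ with minimum $1$, a solution exists only if $|x_b-x_a|\le\int_0^1(\omega^2-1)^{-1/2}dt$ [3, 14.3.iv]. Here that integral is $1+\varepsilon$, so there is no solution. On the other hand, the affine arc shows that $\inf(P)\le\sqrt{2+2(1+2\varepsilon)^2}$, and this bound tends to $2$ as $\varepsilon\downarrow0$.
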